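\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\TE}{\text{TE}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{\bf Variety-Seeking Jump Games\\ with Two Empty Nodes Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a variety-seeking jump game, agents of $k$ types move on a connected graph with $e$ empty nodes, and each of them wants as many other types as possible among its neighbors. Narayanan, Opatrny, Tummala and Voudouris conjectured that every such game with $e=2$ is a potential game. We disprove this with three types and eight nodes, and then find the exact range of parameters in which convergence is guaranteed: for $k,\delta\ge2$ and $e\ge1$, all games on graphs of degree at most $\delta$ are potential {\em if and only if} $k=2$, or $e=1$, or $\delta=2$, or $(e,\delta)=(2,3)$. The same is true for $\delta$-regular graphs. We also give a game with $41$ types and two empty nodes in which, from a suitable start, {\em no} sequence of improving jumps reaches an equilibrium. On the positive side, for $n$ agents of any number of types on a graph of degree at most $\delta$, where $\delta\ge3$, we prove that an equilibrium exists if $e\le n/(2\delta^3)$, and also if the graph excludes a fixed minor and $n$ is large in terms of $\delta$ and the minor. Existence in all games remains open.
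\end{abstract}

\section{Introduction}
The segregation model of \citet{Sch71} describes residents who relocate when they dislike the composition of their neighborhood. In its game-theoretic versions, the residents are agents placed on a graph, each has a utility that depends on the types of its neighbors, and an agent {\em jumps} to an empty node when this raises its utility. Two questions come first for any such game. Is there an {\em equilibrium}, that is, an assignment that nobody wants to leave? And do the agents find one by themselves?

\citet{NOTV25} studied these questions for agents who seek {\em variety}, and so count how many types other than their own occur around them. They proved that improving jumps always converge (the game is {\em potential}) in four cases: two types; one empty node; degree at most $2$; and two empty nodes in a $3$-regular graph. They also found a cycle of improving jumps with three empty nodes, and constructed equilibria on trees, on cylinders and, under mild size conditions, on tori. They ended with two conjectures. One is that every game with two empty nodes is potential, which agreed with their experiments on random graphs. The other is that every game has an equilibrium.

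\subsection{Our Contribution}
We disprove the first conjecture and prove new cases of the second. Throughout, there are $n$ agents, $k\ge2$ types and $e\ge1$ empty nodes, and the graph is connected.

We first give a cycle of best responses with three types and two empty nodes, on a graph with eight nodes and also on a $\delta$-regular graph for each $\delta\ge4$ (Theorem~\ref{thm:cycle}). Degree $4$ is needed for this: with two empty nodes, every game on a graph of degree at most $3$, regular or not, converges within $6n+29$ jumps (Theorem~\ref{thm:subcubic}). This turns the sufficient conditions of \citet{NOTV25} into a characterization. For $\delta\ge2$, all games with $k$ types and $e$ empty nodes on graphs of degree at most $\delta$ are potential exactly when
\[
k=2,\quad\text{or}\quad e=1,\quad\text{or}\quad \delta=2,\quad\text{or}\quad (e,\delta)=(2,3),
\]
and the answer for $\delta$-regular graphs is the same (Theorem~\ref{thm:characterization}).

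A cycle leaves open the possibility that the agents converge if their jumps are chosen well. We rule this out too. For every $e\ge2$, there is a game with $41$ types and an assignment from which no equilibrium can be reached by improving jumps (Theorem~\ref{thm:trap}). Thus, with one empty node every maximal sequence of improving jumps is finite, whereas with two, all those that start at a given assignment can be infinite.

We then construct equilibria directly, for any number of types of any sizes. On a graph of degree at most $\delta$, where $\delta\ge3$, an equilibrium exists if some set of $n$ nodes has at most $n/(2\delta^2)$ members with a neighbor outside the set (Theorem~\ref{thm:existence}). This covers all such graphs with up to $n/(2\delta^3)$ empty nodes. It also covers those with no $K_h$ minor, such as planar graphs for $h=5$, with any number of empty nodes, provided that $n\ge 2^{12}h^3\delta^8$ (Corollary~\ref{cor:existence}). These results need $n$ to be large compared to the degree, so they complement the earlier constructions, and they do not settle the second conjecture.

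\subsection{Related Work}
Strategic versions of Schelling's model with similarity-seeking agents were studied by \citet{CLM18}, \citet{EFL19} and \citet{AEG21}. For single-peaked utilities, \citet{FLMS23} gave cycles of improving jumps that the agents cannot leave; Theorem~\ref{thm:trap} is a statement of the same kind for a different utility. \citet{NSV25} analyzed jump games in which the utility is the fraction of neighbors of other types, and \citet{LNO25} showed that variety-seeking {\em swap} games are potential on every graph. More recent work treats agents who care about the number of their neighbors \citep{DESV26}, about the type proportions on a shared resource \citep{AHL26}, or about the diversity of a house in a two-sided market \citep{BBB26}. These three models do not contain the one studied here.

The closest work is that of \citet{NOTV25}, whose theorems we cite by their numbers in the arXiv version. Our characterization uses three of their convergence theorems and their cycle with three empty nodes. The potential in Theorem~\ref{thm:subcubic} refines their potential for $3$-regular graphs, and the idea of surrounding all empty nodes by one type (Lemma~\ref{lem:shield}) is their property $(\mathbf{P_0})$. We also use the packing theorem of \citet{SS78} and the separator theorem of \citet{AST90}.

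\section{Preliminaries}
A {\em game} consists of $n$ agents, divided into $k\ge2$ nonempty {\em types}, and a finite, simple, connected graph $G=(V,E)$ with $e=|V|-n\ge1$. An {\em assignment} $\bv$ places the agents on distinct nodes, and the other $e$ nodes are {\em empty}. The {\em type-count} $\tau_x(\bv)$ of a node $x$ is the number of types found on the neighbors of $x$. The {\em utility} $u_i(\bv)$ of agent $i$ is the number of types, other than that of $i$, found on the neighbors of its node. An edge with two occupied endpoints is {\em monochromatic} if the two agents have the same type, and {\em colorful} otherwise.

A {\em jump} moves one agent to an empty node, and it is {\em improving} if the utility of that agent strictly increases. An {\em equilibrium} is an assignment with no improving jump. An {\em improving response cycle} (IRC) is a nonempty sequence of improving jumps that returns to its first assignment. As there are finitely many assignments, an IRC exists if and only if there is an infinite sequence of improving jumps.

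We call a game {\em potential} if it has no IRC. Equivalently, some function of the assignment strictly decreases with every improving jump; up to sign, this is a generalized ordinal potential in the sense of \citet{MS96}. An IRC also excludes ordinal and exact potentials. A game is {\em weakly acyclic} if, from every assignment, some sequence of improving jumps leads to an equilibrium. Every potential game is weakly acyclic.

\section{Convergence to Equilibria}
In this section we determine which parameters force a game to be potential, and then show that two empty nodes do not even guarantee weak acyclicity.

\subsection{Potential Games}
We begin with the counterexample.

\begin{theorem}\label{thm:cycle}
There is a game with three types and two empty nodes, on a graph with eight nodes and maximum degree $4$, that has an IRC in which every jump is a best response. For every $\delta\ge4$, there is also a game with three types, two empty nodes and such an IRC on a $\delta$-regular graph.
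\end{theorem}

\begin{proof}
Let $m\ge4$ satisfy $m\equiv1\pmod3$, and let $J$ be a subset of $\{1,4,7,\ldots,m-3\}$ that contains $1$. The graph has nodes $x_j,y_j$ for $j\in\ZZ_m$, and edges
\[
x_jx_{j+2},\qquad y_jy_{j+1},\qquad x_jy_j,\qquad x_jy_{j+\ell}\quad(\ell\in J).
\]
It is connected. The types are the elements of $\ZZ_3$. For $0\le j\le m-2$, place an agent of type $j$ on $x_j$ and an agent of type $j+2$ on $y_j$. The empty nodes are $x_{m-1}$ and $y_{m-1}$.

The agent on $x_0$ has type $0$. Its neighbors $x_2$, $x_{m-2}$ and $y_0$ hold type $2$, and its neighbors $y_\ell$ with $\ell\in J$ hold type $0$, so its utility is $1$. It jumps to $x_{m-1}$, where it has utility $2$, because $x_1$ holds type $1$ and $y_0$ holds type $2$.

Now consider the agent on $y_0$, which has type $2$. Its occupied neighbors are $y_1$ and the nodes $x_{m-\ell}$ with $\ell\in J$. All of them hold type $0$, so its utility is $1$. It jumps to $y_{m-1}$, where it has utility $2$, because $x_{m-1}$ holds type $0$ and $y_{m-2}$ holds type $1$. Table~\ref{tab:cycle} shows the two jumps for $m=4$.

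At this point $x_0$ and $y_0$ are empty, and $x_j$ and $y_j$ hold types $j$ and $j+2$ for $1\le j\le m-1$. This is the initial pattern with every index and every type increased by $1$. Increasing the indices is an automorphism of the graph, and renaming the types does not affect utilities. So the argument can be repeated forever, and there is an IRC. Each jump attains the largest possible utility, namely $2$, and is therefore a best response.

For $m=4$ and $J=\{1\}$, the nodes $x_j$ have degree $3$ and the nodes $y_j$ have degree $4$. For $m=3\delta-5\ge7$ and $J=\{1,4,\ldots,3\delta-11\}$, every node has degree $3+|J|=\delta$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|cccc|cccc}
 & $x_0$ & $x_1$ & $x_2$ & $x_3$ & $y_0$ & $y_1$ & $y_2$ & $y_3$\\ \hline
initially & 0 & 1 & 2 & $\circ$ & 2 & 0 & 1 & $\circ$\\
after $x_0\to x_3$ & $\circ$ & 1 & 2 & 0 & 2 & 0 & 1 & $\circ$\\
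after $y_0\to y_3$ & $\circ$ & 1 & 2 & 0 & $\circ$ & 0 & 1 & 2
\end{tabular}
\caption{Two jumps in the eight-node game of Theorem~\ref{thm:cycle}. The symbol $\circ$ marks an empty node.}
\label{tab:cycle}
\end{table}

Next we show that degree $4$ cannot be lowered. For $3$-regular graphs this is Theorem~3.6 of \citet{NOTV25}. To allow smaller degrees, we add to their potential a term that records the degrees of the empty nodes.

\begin{theorem}\label{thm:subcubic}
Every game with two empty nodes on a graph of degree at most $3$ is potential, and every sequence of improving jumps in it has length at most $6n+29$.
\end{theorem}

\begin{proof}
For an assignment, let $\TE$ be the sum of the type-counts of the two empty nodes, $M$ the number of monochromatic edges, and $X$ the number of empty nodes of degree $3$. Let $B=1$ if the empty nodes are adjacent, and $B=0$ otherwise. Define
\[
\Phi=4(\TE+M)+2X+B.
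\]
Since $\TE\le6$ and $M\le3n/2$, this is an integer between $0$ and $6n+29$. We show that every improving jump decreases it.

Suppose that a red agent jumps from $s$ to $d$, changing $\bv$ to $\bv'$ and its utility from $u$ to $u'>u$. Let $o$ be the other empty node, and write $\Delta f=f(\bv')-f(\bv)$. Let $\mu_d$ be the number of red agents adjacent to $d$ in $\bv$, and $\mu_s$ the number of red agents adjacent to $s$ in $\bv'$. If $s$ and $d$ are adjacent, both numbers count the jumping agent. In all cases,
\[
\Delta M=\mu_d-\mu_s,\qquad \tau_d(\bv)=u'+\min\{\mu_d,1\},\qquad \tau_s(\bv')=u+\min\{\mu_s,1\}.
\]
With $z^+=\max\{z,0\}$, this gives
\begin{equation}\label{eq:change}
\Delta(\TE+M)=(u-u')+(\mu_d-1)^+-(\mu_s-1)^++\Delta\tau_o .
\end{equation}
We have $\Delta\tau_o\le1$, with equality only if $o$ is adjacent to $d$ and not to $s$. Also, if $u=0$, then the neighbors of $s$ are the $\mu_s$ red nodes and possibly $o$. Finally, $\Delta(2X+B)\le3$. It thus suffices to prove that \eqref{eq:change} is at most $0$, and that $\Delta(2X+B)<0$ when it equals $0$. Since $u'\ge1$ and $u'+\mu_d\le\deg(d)\le3$, there are two cases.

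\medskip\noindent
{\bf Case 1: $\mu_d=2$.}
Then $u'=1$, $u=0$, $\deg(d)=3$, and $o$ is not adjacent to $d$. Hence $\Delta\tau_o\le0$, and \eqref{eq:change} is at most $0$. If it equals $0$, then $\mu_s\le1$, so $\deg(s)\le2$. This gives $\Delta X=-1$ and $\Delta(2X+B)\le-1$.

\medskip\noindent
{\bf Case 2: $\mu_d\le1$.}
As $u-u'\le-1$ and $\Delta\tau_o\le1$, again \eqref{eq:change} is at most $0$. Suppose that it equals $0$. Then $\mu_s\le1$ and $\Delta\tau_o=1$, so $o$ is adjacent to $d$ and not to $s$, and $\Delta B=-1$. If $\deg(d)=3$, then $\Delta X\le0$. If $\deg(d)\le2$, then $u'=1$ and $u=0$, so $\deg(s)\le1$ and $\Delta X=0$. Either way, $\Delta(2X+B)\le-1$.
\end{proof}

The following lemma lets us add types and empty nodes to a game without destroying an IRC.

\begin{lemma}\label{lem:padding}
Let $\delta\ge3$. Consider a game with $k_0$ types and $e_0$ empty nodes on a graph $G_0$ that has degree at most $\delta$ and contains a leaf. Suppose that it has an IRC in which all jumps are between nodes of degree $\delta$. Then, for all $k\ge k_0$ and $e\ge e_0$, some game with $k$ types and $e$ empty nodes on a $\delta$-regular graph has an IRC.
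\end{lemma}

\begin{proof}
Take $t$ copies of $G_0$, where $t$ is even and large. For each node $x$ of $G_0$, connect its $t$ copies by a $(\delta-\deg(x))$-regular graph, chosen to be connected when $x$ is a leaf. Circulant graphs will do, since $t$ is even and $\delta-1\ge2$. The result is connected and $\delta$-regular. Put an assignment of the IRC on the first copy. In the other copies, leave $e-e_0$ nodes empty and fill the rest so that there are $k$ types in total. Nodes of degree $\delta$ in $G_0$ gain no neighbors, so the jumps of the IRC remain improving.
\end{proof}

\begin{theorem}\label{thm:characterization}
For integers $k\ge2$, $e\ge1$ and $\delta\ge2$, the following are equivalent.
\begin{enumerate}
\item[(1)] Every game with $k$ types and $e$ empty nodes on a graph of degree at most $\delta$ is potential.
\item[(2)] Every game with $k$ types and $e$ empty nodes on a $\delta$-regular graph is potential.
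\item[(3)] $k=2$, or $e=1$, or $\delta=2$, or $(e,\delta)=(2,3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems 3.2, 3.3 and 3.4 of \citet{NOTV25}, a game is potential if it has two types, or one empty node, or a graph of degree at most $2$. Together with Theorem~\ref{thm:subcubic}, this shows that (3) implies (1). Clearly (1) implies (2). Suppose now that (3) fails, so that in particular $k\ge3$. We exhibit an IRC on a $\delta$-regular graph.

\medskip\noindent
{\bf Case 1: $e=2$ and $\delta\ge4$.}
For $k=3$, use Theorem~\ref{thm:cycle}. For $k\ge4$, start with its eight-node game. Attach $\delta-3$ leaves to each $x_j$ and $\delta-4$ leaves to each $y_j$, and fill all leaves with agents of a fourth type. Every jump of the IRC is between two $x$-nodes or two $y$-nodes, so the utilities before and after it rise by the same amount. Lemma~\ref{lem:padding} now applies.

\medskip\noindent
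{\bf Case 2: $e\ge3$ and $\delta\ge3$.}
We use the six jumps from Theorem 3.1 of \citet{NOTV25}. Take a cycle $z_0,\ldots,z_5$ and types in $\ZZ_3$, and attach to each $z_j$ exactly $\delta-2$ leaves holding type $j+1$. Put types $0,1,2$ on $z_0,z_1,z_2$. The agent on $z_0$ is adjacent only to type $1$, and it can jump to $z_3$, which is adjacent to types $1$ and $2$. The result is the initial pattern with all indices and types increased by $1$. So there is an IRC with three types and three empty nodes, and Lemma~\ref{lem:padding} applies.
\end{proof}

\subsection{Weak Acyclicity}
In the proof of Theorem~\ref{thm:cycle}, we chose one improving jump out of several. We now build a game in which the only choice is between two interchangeable nodes. As before, the empty nodes travel around a ring, and each lap increases the types on the ring by $1$. We make no attempt to minimize the constants.

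The types are the elements of $\ZZ_{41}$. Let $m=226$, so that $m$ is even and $2m\equiv1\pmod{41}$. For each integer $i$, define two types by
\[
(a_i,b_i)=\begin{cases}(2i,\;2i+10),&\text{if $i$ is even,}\\ (2i+10,\;2i),&\text{if $i$ is odd.}\end{cases}
\]
They satisfy
\begin{equation}\label{eq:ab}
a_{i+1}=b_i+2,\qquad b_{i+1}=a_i+2,\qquad a_{i+m}=a_i+1,\qquad b_{i+m}=b_i+1 .
\end{equation}
The nodes are grouped into {\em blocks} $P_i$, $Y_i$ and $W_i$, with subscripts taken modulo $m$. Each $P_i$ has two nodes, and each $Y_i$ and $W_i$ has one. For $U\in\{P,Y,W\}$ and an {\em integer} $i$, we define two sets of types:
\begin{align*}
C(P,i)&=\{a_i,\,b_i\}, & D(P,i)&=\{a_i-3,\;a_i+1,\;b_i-2\},\\
C(Y,i)&=\{b_i+1\}, & D(Y,i)&=\{a_i,\;a_i+2,\;b_i,\;b_i+2\},\\
C(W,i)&=\{a_i+1\}, & D(W,i)&=\{a_i-3,\;a_i+2,\;b_i+1\}.
\end{align*}
Just before its turn, block $U_i$ will hold the types in $C(U,i)$, and only the types in $D(U,i)$ may be absent around it. By \eqref{eq:ab}, adding $m$ to $i$ adds $1$ to every element of these sets. The graph has two kinds of edges.
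\begin{itemize}
\item {\em Short edges.} The two nodes of $P_i$ are adjacent to each other, to $Y_i$, and to both nodes of $P_{i+1}$. In addition, $Y_i$ is adjacent to $W_i$.
\item {\em Long edges.} For $U,U'\in\{P,Y,W\}$ and integers $i,j$ with $2\le j-i\le m-2$, all nodes of $U_i$ are joined to all nodes of $U'_j$ if
\begin{equation}\label{eq:long}
C(U',j)\cap D(U,i)=\emptyset\qquad\text{and}\qquad C(U,i+m)\cap D(U',j)=\emptyset .
\end{equation}
\end{itemize}
Replacing $(U,i,U',j)$ by $(U',j,U,i+m)$ exchanges the two conditions in \eqref{eq:long}. Hence their conjunction depends only on the unordered pair of blocks. The short edges make the graph connected, and the two nodes of $P_i$ have the same closed neighborhood.

\begin{lemma}\label{lem:long}
Let $U\in\{P,Y,W\}$, let $i$ be an integer, and let $I\subseteq[i+2,i+m-2]$ be an interval of at least $82$ integers. The union of the sets $C(U',j)$, taken over all $j\in I$ and all blocks $U'_j$ joined to $U_i$, equals $\ZZ_{41}\setminus D(U,i)$.
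\end{lemma}

\begin{proof}
Write $C=C(U,i)$ and $D=D(U,i)$. The union avoids $D$ by \eqref{eq:long}. For the converse, fix $c\notin D$. For $U'=P$, condition \eqref{eq:long} says that
\begin{equation}\label{eq:join}
a_j\notin D\cup C\cup(C+4)\qquad\text{and}\qquad b_j\notin D\cup(C+3).
\end{equation}
Let $F=D\cup C\cup(C+3)\cup(C+4)$. Each element of $F$ has the form $a_i+s$ or $b_i+s$ with $-3\le s\le5$, so any two of them differ by a residue in $[-18,18]$. The residue $20$ is not in this range modulo $41$. Therefore some $c'\in\{c-10,c+10\}$ lies outside $F$.

If $c\notin C+3$, then $(a_j,b_j)=(c',c)$ satisfies \eqref{eq:join}. If $c\in C+3$, then $c\notin C\cup(C+4)$, since elements of $C$ differ by $0$ or $\pm10$. In that case $(a_j,b_j)=(c,c')$ satisfies \eqref{eq:join}. As $j$ runs over $82$ consecutive integers, $(j\bmod2,\,j\bmod41)$ takes every value, so $(a_j,b_j)$ runs over all pairs with difference $\pm10$. Thus some $P_j$ with $j\in I$ is joined to $U_i$ and has $c\in C(P,j)$.
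\end{proof}

\begin{theorem}\label{thm:trap}
For every $e\ge2$, there is a game with $41$ types and $e$ empty nodes that is not weakly acyclic.
\end{theorem}

\begin{proof}
First let $e=2$, and use the graph above. Call an assignment {\em $i$-standard} if $P_i$ is empty and every other block $U_j$, for $i\le j\le i+m-1$, holds the types $C(U,j)$, in either order when $U=P$. All $41$ types occur in such an assignment. We show that, from an $i$-standard assignment, the next four improving jumps exist and must be the following, where $a=a_i$ and $b=b_i$:
\[
Y_i\xrightarrow{\;b+1\;}P_i,\qquad W_i\xrightarrow{\;a+1\;}P_i,\qquad P_{i+1}\xrightarrow{\;a+2\;}W_i,\qquad P_{i+1}\xrightarrow{\;b+2\;}Y_i .
\]
Each label is the type of the jumping agent. By \eqref{eq:ab}, the outcome is $(i+1)$-standard. It then follows by induction that no equilibrium is reachable from a $0$-standard assignment.

Call the assignments just before these jumps {\em stages} $1$ to $4$. A type is {\em missing} at a node if it occurs neither on the node nor on its neighbors. The {\em cost} of an agent is the number of types missing at its node, so its utility is $40$ minus its cost. If an agent of type $c$ jumps to an empty node whose set of missing types is $Q$, its cost becomes $|Q\setminus\{c\}|$. In all four stages, every block $U_j$ with $i+2\le j\le i+m-1$ holds $C(U,j)$.

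\medskip\noindent
{\bf Step 1: Agents in blocks $U_j$ with $i+2\le j\le i+m-1$ have cost at most $2$.}
The intervals $[j+2,i+m-1]$ and $[i+2,j-2]$ together contain at least $m-5=221$ integers, so one of them contains at least $82$.
\begin{itemize}
\item If the first one does, Lemma~\ref{lem:long} shows that the types missing at a node of $U_j$ lie in $D(U,j)$. Among these types, $Y_j$ finds $a_j$ and $b_j$ on $P_j$, $W_j$ finds $b_j+1$ on $Y_j$, and $P_j$ finds $b_j-2=a_{j-1}$ on $P_{j-1}$. The last claim also holds for $j=i+2$, since the agent of type $a_{i+1}=b+2$ is on $P_{i+1}$ in all four stages.
\item If the second one does, apply Lemma~\ref{lem:long} with index $j-m$. The missing types then lie in $D(U,j-m)=D(U,j)-1$. For $U=P$ this set contains $a_j$, which is on $P_j$. For $U=Y$ it contains $b_j+1$ and $a_j+1$, which are on $Y_j$ and $W_j$. For $U=W$ it contains $a_j+1$, which is on $W_j$.
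\end{itemize}
In each case at most two types can be missing.

\medskip\noindent
{\bf Step 2: The blocks $U_j$ with $j\in\{i,i+1\}$.}
All long edges of such a block lead to blocks with indices in $[j+2,j+m-2]\subseteq[i+2,i+m-1]$. By Lemma~\ref{lem:long}, they supply exactly the types outside $D(U,j)$. So the missing types are those in $D(U,j)$ that occur neither on the node nor across a short edge. By \eqref{eq:ab},
\begin{align*}
D(P,i+1)&=\{a,\,b-1,\,b+3\},\\
D(Y,i+1)&=\{a+2,\,a+4,\,b+2,\,b+4\},\\
D(W,i+1)&=\{a+3,\,b-1,\,b+4\}.
\end{align*}
The short edges reach only two further blocks: $P_{i+m-1}$, which is adjacent to $P_i$ and holds $\{a-1,b-1\}$, and $P_{i+2}$, which is adjacent to $P_{i+1}$ and holds $\{a+4,b+4\}$. Since $b-a=\pm10$, we have $a+s\ne b+s'$ whenever $s,s'\in[-3,4]$. This yields Table~\ref{tab:trap}.

\begin{table}[t]
\centering
\begin{tabular}{c|c|l|l}
block & stages & contents & missing types\\ \hline
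$P_i$ & 1 & $\circ,\ \circ$ & $a-3,\ a+1,\ b-2$\\
 & 2 & $b+1,\ \circ$ & $a-3,\ a+1,\ b-2$\\
 & 3, 4 & $b+1,\ a+1$ & $a-3,\ b-2$\\ \hline
$Y_i$ & 1 & $b+1$ & $a,\ a+2,\ b,\ b+2$\\
 & 2, 3 & $\circ$ & $a,\ a+2,\ b,\ b+2$\\
 & 4 & $\circ$ & $a,\ b,\ b+2$\\ \hline
$W_i$ & 1 & $a+1$ & $a-3,\ a+2$\\
 & 2 & $a+1$ & $a-3,\ a+2,\ b+1$\\
 & 3 & $\circ$ & $a-3,\ a+2,\ b+1$\\
 & 4 & $a+2$ & $a-3,\ b+1$\\ \hline
$P_{i+1}$ & 1, 2, 3 & $b+2,\ a+2$ & $a,\ b-1,\ b+3$\\
 & 4 & $b+2,\ \circ$ & $a,\ b-1,\ b+3$\\ \hline
$Y_{i+1}$ & 1, 2, 3 & $a+3$ & $a+4,\ b+4$\\
 & 4 & $a+3$ & $a+2,\ a+4,\ b+4$\\ \hline
$W_{i+1}$ & 1, 2, 3, 4 & $b+3$ & $b-1,\ b+4$
\end{tabular}
\caption{The four stages in the proof of Theorem~\ref{thm:trap}. The symbol $\circ$ marks an empty node.}
\label{tab:trap}
\end{table}

\medskip\noindent
{\bf Step 3: The jumps are forced.}
At least three types are missing at every empty node, so no agent of cost at most $2$ can improve. An agent of cost $3$ improves precisely by jumping to a node where exactly three types are missing, one of which is its own. By Step 1, only the agents in Table~\ref{tab:trap} matter.
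\begin{itemize}
\item {\em Stage 1.} The agent on $Y_i$ has cost $4$, and gets cost $3$ on either node of $P_i$. The agents of cost $3$ have types $a+2$ and $b+2$, which are not missing at $P_i$.
\item {\em Stage 2.} The agents of cost $3$ have types $b+1$, $a+1$, $a+2$ and $b+2$. The only empty node with three missing types is in $P_i$, and of these four types only $a+1$ is missing there.
\item {\em Stage 3.} The agents of cost $3$ have types $a+2$ and $b+2$. The only empty node with three missing types is $W_i$, where $a+2$ is missing and $b+2$ is not.
\item {\em Stage 4.} The agents of cost $3$ have types $b+2$ and $a+3$. Type $b+2$ is missing at $Y_i$ and not at $P_{i+1}$, while $a+3$ is missing at neither.
\end{itemize}
No agent has cost above $3$ in stages $2$ to $4$. This proves the theorem for $e=2$.

For $e>2$, attach a path of $e-2$ empty nodes by one edge to $W_0$. These nodes offer utility at most $1$, while every agent has utility at least $36$ in every stage. Hence the improving jumps are unchanged.
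\end{proof}

\section{Existence of Equilibria}
By Theorem~\ref{thm:trap}, an existence proof cannot in general start from an arbitrary assignment and follow improving jumps. In this section we choose the assignment according to the sizes of the types. The graph has degree at most $\delta$, where $\delta\ge3$. We call a largest type {\em red} and a largest remaining type {\em blue}, and we denote their sizes by $r\ge b$. The {\em boundary} $\partial S$ of a set $S\subseteq V$ consists of the nodes of $S$ that have a neighbor outside $S$.

We use three constructions. The first applies when all types are small.

\begin{lemma}\label{lem:small}
If $2\delta^2(r-1)<n$, then there is an equilibrium.
\end{lemma}

\begin{proof}
Let $S$ be a set of $n$ nodes that spans as many edges as possible. Let $H_1$ be the graph on $S$ that joins distinct nodes at distance at most $2$ in $G[S]$, and let $H_2$ be the graph on the agents that joins distinct agents of the same type. Their maximum degrees satisfy $\delta_1\le\delta^2$ and $\delta_2=r-1$. \citet{SS78} proved that, for any two $n$-node graphs whose maximum degrees satisfy $2\delta_1\delta_2<n$, there is a bijection between their node sets that maps no edge to an edge. Use such a bijection as the assignment.

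The neighbors of each agent now have distinct types, all different from its own, so its utility is its number of occupied neighbors. An improving jump would increase this number, and so produce a set of $n$ nodes that spans more edges than $S$. Hence there is no improving jump.
\end{proof}

The second construction applies when almost all agents are red or blue.

\begin{lemma}\label{lem:two}
If $s=n-r-b$ satisfies $s\le b$ and $s\le n/(6\delta)$, then there is an equilibrium.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint three-node paths in $G$, and let $f$ be its size. Since $G$ is connected and $|V|\ge3$, we have $f\ge1$. Deleting these paths leaves components with at most two nodes, each of which has an edge to some path. At most $3\delta-4$ edges leave a path. Thus $|V|\le3f+2f(3\delta-4)<6\delta f$, and so $f>s$.

Choose $s$ of the paths. Put the agents that are neither red nor blue on their middle nodes, and put one red and one blue agent on the ends of each. The set $A$ of these middle nodes and all their neighbors has size at most $s(\delta+1)\le n$. So we can place the remaining agents in such a way that $A$ is fully occupied.

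Now perform improving jumps in any order. As long as no agent in $A$ has moved, every agent adjacent to an empty node is red or blue. A jump then gives utility at most $1$ to a red or blue agent, and at most $2$ to any other agent. The agents in $A$ already have at least this much, so they never move. Every jump therefore takes a red or blue agent from utility $0$ to utility $1$. Such a jump destroys no colorful edge and creates at least one, so the process ends in an equilibrium.
\end{proof}

The third construction uses red agents to separate all other agents from the empty nodes.

\begin{lemma}\label{lem:shield}
Let $S$ be a set of $n$ nodes, and let $w=|\partial S|$. If $r>w$ and $b\le(n-w)/2$, then there is an equilibrium.
\end{lemma}

\begin{proof}
We fill $S$ so that $\partial S$ is red and every non-red agent has utility at least $1$. Such an assignment is an equilibrium, since an empty node offers utility $0$ to red agents and at most $1$ to the others.

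Put red agents on $\partial S$, and let $R=S\setminus\partial S$ and $t=|R|=n-w$. Among the $t$ remaining agents, at least one is red, and each non-red type has at most $t/2$ members. Each isolated node of $G[R]$ has a neighbor in $\partial S$, so any agent may be placed there. A minimal edge cover partitions the other nodes of $G[R]$ into $z$ stars, each with a center and at least one leaf. Let their numbers of leaves be $\ell_1\ge\cdots\ge\ell_z\ge1$. Then $\sum_j(\ell_j+1)\le t$, and in particular $z\le t/2$.

Fill the centers in this order, starting with a red agent, and never using the same non-red type twice in a row. This is possible because, for each non-red type, at least $t/2\ge z$ of the $t$ agents are not of that type.

It remains to match the other $t-z$ agents to the other $t-z$ nodes so that no non-red agent is on a leaf whose center has its type. Such a matching gives every non-red agent, on a center or not, a neighbor of another type. We check Hall's condition. If a set of agents contains a red agent, or agents of two types, then every node is allowed for one of its members. So consider a single non-red type $T$, and let $I$ be the set of indices of the stars whose center has type $T$. Every $j\in I$ satisfies $j\ge2$, $j-1\notin I$ and $\ell_{j-1}\ge\ell_j$. Therefore
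\[
\sum_{j\in I}(\ell_j-1)\le\frac12\sum_{j=1}^z(\ell_j-1)\le\frac t2-z .
\]
Together with $|T|\le t/2$, this gives $|T|-|I|\le t-z-\sum_{j\in I}\ell_j$. The left side is the number of unplaced agents of type $T$, and the right side is the number of nodes allowed for them. So the matching exists.
\end{proof}

When some set of $n$ nodes has a small boundary, one of the three constructions always applies.

\begin{theorem}\label{thm:existence}
Consider a game on a graph of degree at most $\delta$, where $\delta\ge3$. If some set $S$ of $n$ nodes satisfies $|\partial S|\le n/(2\delta^2)$, then there is an equilibrium.
\end{theorem}

\begin{proof}
Let $w=|\partial S|$. If $r\le w$, use Lemma~\ref{lem:small}. If $r>w$ and $b\le(n-w)/2$, use Lemma~\ref{lem:shield}. Otherwise $b>(n-w)/2$, and so $s=n-r-b\le n-2b<w$. Since $\delta\ge3$, we have $w\le n/(6\delta)$ and $w\le(n-w)/2<b$. Hence Lemma~\ref{lem:two} applies.
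\end{proof}

\begin{corollary}\label{cor:existence}
Consider a game on a graph of degree at most $\delta$, where $\delta\ge3$. There is an equilibrium if
\begin{enumerate}
\item[(1)] $e\le n/(2\delta^3)$, or
\item[(2)] the graph has no $K_h$ minor and $n\ge2^{12}h^3\delta^8$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), every set $S$ of $n$ nodes has $|\partial S|\le\delta e\le n/(2\delta^2)$, so Theorem~\ref{thm:existence} applies.

For (2), we use the theorem of \citet{AST90}: every graph with $x$ nodes and no $K_h$ minor has a set of at most $h^{3/2}\sqrt x$ nodes whose deletion leaves components with at most $x/2$ nodes. Let $t=2^{10}h^3\delta^6$. As in \citet{LT80}, apply the theorem repeatedly to components with more than $t$ nodes, and let $Z$ be the set of all deleted nodes. When a component of size $x$ is split, charge $h^{3/2}/\sqrt x$ to each of its nodes. The sizes at which a given node is charged exceed $t$, and each is at most half of the previous one. Hence
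\[
|Z|\le\frac{h^{3/2}|V|}{\sqrt t}\sum_{j\ge0}2^{-j/2}\le\frac{4h^{3/2}|V|}{\sqrt t}=\frac{|V|}{8\delta^3}.
\]

Partition $V$ into the components of $G-Z$ and the single nodes of $Z$. Call a node {\em exposed} if it has a neighbor in another part. At most $(\delta+1)|Z|\le|V|/(4\delta^2)$ nodes are exposed. Sort the parts by increasing fraction of exposed nodes, and take the longest initial segment that has at most $n$ nodes in total. It contains at most $n/(4\delta^2)$ exposed nodes. Complete it to a set $S$ of $n$ nodes by adding fewer than $t$ nodes of the next part. Every node of $\partial S$ is an exposed node of the segment or one of the added nodes. Since $n\ge4\delta^2t$, we get $|\partial S|\le n/(4\delta^2)+t\le n/(2\delta^2)$, and Theorem~\ref{thm:existence} applies.
\end{proof}

\section{Conclusion and Open Problems}
We determined the numbers of types, numbers of empty nodes and degree bounds for which all variety-seeking jump games are potential. In particular, two empty nodes are not enough, and they do not even ensure that an equilibrium is reachable. We also constructed equilibria whenever some set of $n$ nodes has a boundary that is small compared to $n/\delta^2$.

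Our negative results concern only the dynamics, and the conjecture of \citet{NOTV25} that an equilibrium always exists is still open. By Theorem~\ref{thm:existence}, in a counterexample of degree at most $\delta$, every set of $n$ nodes would have more than $n/(2\delta^2)$ boundary nodes. We also do not know how far the number of types and the degree in Theorem~\ref{thm:trap} can be reduced when $e=2$. For instance, is every game with three types and two empty nodes weakly acyclic?

\end{document}
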